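\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{One Descent Lemma for Accelerated Three-Operator Splitting Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many problems in learning and imaging ask for a minimizer of $f(x)+g(x)+h(\K x)$, where the
three functions are convex and $f$ is smooth. \citet{SCR} designed four accelerated splitting
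methods for this task and proved that they converge linearly, both for smooth $h$ and, under
further assumptions, for nonsmooth $h$. Their analysis combines eight descent lemmas in eight
Lyapunov computations. We derive both theorems, for all four methods, from one descent lemma.
Its proof consists of the three-point identity and the completion of a square. Discarding the
square gives the smooth case, and applying the Cauchy--Schwarz inequality to it gives the
nonsmooth case. The Lyapunov function is unchanged and no assumption is added. In the nonsmooth
case the shorter argument also allows larger stepsizes and gives better constants.
\end{abstract}

\section{Introduction}

Acceleration reduces the cost of minimizing a smooth, strongly convex function with condition
number $\kappa$ from $\mathcal O(\kappa\log\frac1\varepsilon)$ gradient steps to
$\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ \citep{Nesterov}. Much effort has gone into
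obtaining the same saving for objectives with more structure. A standard model is
\begin{equation}\label{eq:problem}
  \min_{x\in\R^{d_x}}\; f(x)+g(x)+h(\K x),
\end{equation}
where an algorithm has access to $\nabla f$, to the proximal operators of $g$ and $h$, and to
products with the linear operator $\K$ and its adjoint.

\citet{SCR} obtained four accelerated methods for \eqref{eq:problem}: two Accelerated
Condat--V\~u algorithms (ACV-I, ACV-II) and two Accelerated Primal--Dual Twice Reflected
algorithms (APDTR-I, APDTR-II). Their main result is the geometric decay of an explicit Lyapunov
function. It comes in two parts, their Theorem~2 for smooth $h$ and their Theorem~3 for
nonsmooth $h$. The proof estimates each update separately and then cancels the cross terms,
once for each method in each regime. In the nonsmooth regime it also sets aside fractions of
several negative terms to absorb errors, which restricts the stepsizes.

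In this paper we prove both parts without that bookkeeping. We first compute the decrease of the
Lyapunov function exactly, for the four methods at once. We then complete one square, which
turns out to be the squared residual of the primal optimality condition. This residual is
precisely the quantity needed in the nonsmooth regime.

\section{Related Work}

\textbf{Accelerated Primal--Dual Methods.}
\citet{LanZhou} recovered accelerated gradient descent from a primal--dual iteration like that
of \citet{CP}, taking the dual step in the Bregman geometry of $f^*$. \citet{SCR} carried this
construction over to \eqref{eq:problem}. The algorithms, the Lyapunov function and the stepsize
rules below are theirs. From their proof we also retain the idea of reading the dual error off
the $x$-update, and the use of \eqref{eq:smooth2} to pay for the gradient errors. Other
accelerated schemes are due to \citet{Driggs}, who add momentum to the method of \citet{Condat}
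and \citet{Vu}, and to \citet{CSR}, who treat quadratic $g$.

\textbf{Splitting Methods as Proximal Point Methods.}
\citet{HeYuan} recognized the Chambolle--Pock algorithm as a preconditioned proximal point
method. \citet{JV} obtained both forms of the Bregman Condat--V\~u algorithm from the Bregman
proximal point method \citep{Eckstein}, using kernels that differ in the sign of a bilinear
term, and proved sublinear ergodic rates. Section~\ref{sec:methods} uses their device with one
sign for each of two dual blocks. In the Euclidean setting, \citet{LuYang} measure optimality
residuals in the norm dual to the preconditioner, and \citet{Dirren} prove contraction of the
Chambolle--Pock algorithm under, among other hypotheses, rank conditions on $\K$.

\textbf{Lyapunov Functions with Cross Terms.}
\citet{WeiChen} analyze an accelerated heavy-ball method using an energy with a gradient cross
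term. The closest argument to ours is that of \citet[Section~4.3]{ChenWei}, who combine an exact
energy identity with a two-sided bound on the energy. Our proof in the smooth regime follows
this known pattern. Their result concerns affine constraints and a different algorithm, whose
multiplier update is modified to create dual contraction, so that the step term in the identity
can be discarded. The methods studied here have no such modification, and for nonsmooth $h$ we
obtain the dual contraction from the step term itself. We know of no proof of the two theorems
of \citet{SCR} other than the original.

\subsection{Contributions}

Table~\ref{tab:summary} compares the two analyses.
\begin{itemize}
\item \textbf{One Descent Lemma.} A single inequality, Lemma~\ref{lem:descent}, covers all four
  methods in the smooth, nonsmooth and linearly constrained cases. Its proof has no case
  distinctions and no auxiliary parameters.
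\item \textbf{Guarantees at Full Strength.} Theorem~\ref{th:smooth} recovers Theorem~2 of
  \citet{SCR} with the same rate. Theorem~\ref{th:nonsmooth} implies their Theorem~3 and shows
  that the stepsize condition of the smooth regime suffices there too. The complete proofs are
  in the appendix and use only textbook facts about convex functions.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{The two proofs of the guarantees for smooth and nonsmooth $h$. In the last row,
$\lambda=\lambda_{\min}(\K\K^*)$ and $L=L_f+L_g$; larger is better.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
 & \citet{SCR} & This paper\\
\midrule
Descent lemmas & 8 & 1\\
Lyapunov computations & 4 per regime & 1 per regime\\
Auxiliary parameters & $a_y,\ a_z,\ \delta$ & none\\
Stepsizes, nonsmooth $h$
 & $\|\K\|^2\eta_x\eta_y\le\frac18,\ \ L_f\eta_x\eta_z\le\frac18$
 & $\|\K\|^2\eta_x\eta_y+L_f\eta_x\eta_z\le1$\\[2pt]
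Dual rate, nonsmooth $h$
 & $\min\big\{\frac{\lambda\eta_x\eta_y}{40},\frac{\lambda\eta_y}{20L}\big\}$
 & $\frac{\lambda\eta_y}{2(1/\eta_x+L)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}

We begin by fixing terminology.

\begin{definition}\label{def:convex}
A proper closed convex function $\phi$ is $\mu$-strongly convex, where $\mu\ge0$, if
$\phi(a)\ge\phi(b)+\la p,a-b\ra+\frac\mu2\|a-b\|^2$ for all $a,b$ and all $p\in\partial\phi(b)$.
It is $L$-smooth, where $L>0$, if it is differentiable everywhere with an $L$-Lipschitz gradient.
\end{definition}

\begin{definition}
The Bregman divergence of a differentiable function $\phi$ is
$D_\phi(a;b)=\phi(a)-\phi(b)-\la\nabla\phi(b),a-b\ra$.
\end{definition}

Throughout, $f:\R^{d_x}\to\R$ is convex and $L_f$-smooth, $g$ and $h$ are proper, closed and
convex, and $\K:\R^{d_x}\to\R^{d_y}$ is linear. We write $h^*$ for the convex conjugate of $h$.
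All we need to know about the proximal operator is that
\begin{equation}\label{eq:prox}
  a=\prox_{\eta\phi}(b)\quad\Longleftrightarrow\quad \tfrac1\eta(b-a)\in\partial\phi(a).
\end{equation}
A \emph{solution} is a triple $(x^\star,y^\star,z^\star)$ such that, for some
$p^\star\in\partial g(x^\star)$ and $q^\star\in\partial h^*(y^\star)$,
\begin{equation}\label{eq:opt}
  p^\star+\K^*y^\star+\nabla f(z^\star)=0,\qquad
  q^\star-\K x^\star=0,\qquad
  z^\star-x^\star=0 .
\end{equation}
These are the primal--dual optimality conditions of \eqref{eq:problem}. Like \citet{SCR}, we
assume that a solution exists, and we fix one.

\section{Four Accelerated Methods as One Iteration}\label{sec:methods}

Choose stepsizes $\eta_x,\eta_y,\eta_z>0$, signs $s,t\in\{-1,+1\}$ and any starting point
$(x^0,y^0,z^0)$. With $u^k=\nabla f(z^k)$, consider the iteration
\begin{equation}\label{eq:method}
\begin{aligned}
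x^{k+1}&=\prox_{\eta_xg}\Big(x^k-\eta_x\K^*\big[y^{k+1}-s(y^k-y^{k+1})\big]
          -\eta_x\big[u^{k+1}-t(u^k-u^{k+1})\big]\Big),\\
y^{k+1}&=\prox_{\eta_yh^*}\Big(y^k+\eta_y\K\big[x^{k+1}+s(x^k-x^{k+1})\big]\Big),\\
z^{k+1}&=\tfrac1{1+\eta_z}z^k+\tfrac{\eta_z}{1+\eta_z}\big[x^{k+1}+t(x^k-x^{k+1})\big].
\end{aligned}
\end{equation}
Each bracket equals either an old value, such as $x^k$, or a reflection, such as $2x^{k+1}-x^k$.
The updates are explicit when performed in the order shown below, and the four choices of signs
give exactly the methods in Algorithms~2 and~3 of \citet{SCR}.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & ACV-I & ACV-II & APDTR-I & APDTR-II\\
\midrule
$(s,t)$ & $(-1,-1)$ & $(+1,-1)$ & $(-1,+1)$ & $(+1,+1)$\\
Order & $x,y,z$ & $y,x,z$ & $z,x,y$ & $y,z,x$\\
\bottomrule
\end{tabular}
\end{center}
By \eqref{eq:prox}, iteration \eqref{eq:method} says that for some
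$p^{k+1}\in\partial g(x^{k+1})$ and $q^{k+1}\in\partial h^*(y^{k+1})$,
\begin{equation}\label{eq:rows}
\begin{aligned}
\tfrac1{\eta_x}(x^k-x^{k+1})+s\K^*(y^k-y^{k+1})+t(u^k-u^{k+1})
   &=p^{k+1}+\K^*y^{k+1}+u^{k+1},\\
s\K(x^k-x^{k+1})+\tfrac1{\eta_y}(y^k-y^{k+1})&=q^{k+1}-\K x^{k+1},\\
t(x^k-x^{k+1})+\tfrac1{\eta_z}(z^k-z^{k+1})&=z^{k+1}-x^{k+1}.
\end{aligned}
\end{equation}
The right-hand sides are the residuals of \eqref{eq:opt} at the new iterate.

To describe the left-hand sides, we attach to each triple $w=(x,y,z)$ the vectors
$u=\nabla f(z)$ and $v=(x,y,u)$, which carry the same superscript as $w$. Define the symmetric
matrix $\M$ and the divergence $\Delta$ by
\begin{equation}\label{eq:Delta}
\M=\begin{pmatrix}\frac1{\eta_x}\I&s\K^*&t\I\\ s\K&\frac1{\eta_y}\I&0\\ t\I&0&0\end{pmatrix},
\qquad
\Delta(w;w')=\tfrac12\la\M(v-v'),v-v'\ra+\tfrac1{\eta_z}D_f(z;z').
\end{equation}
Then the left-hand side of \eqref{eq:rows} is
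$\M(v^k-v^{k+1})+\frac1{\eta_z}(0,0,z^k-z^{k+1})$. Moreover, $\Psi_k=\Delta(w^k;w^\star)$ is the
Lyapunov function of \citet{SCR}, with their signs for each method:
\begin{align*}
\Psi_k={}&\tfrac1{2\eta_x}\|x^k-x^\star\|^2+\tfrac1{2\eta_y}\|y^k-y^\star\|^2
          +\tfrac1{\eta_z}D_f(z^k;z^\star)\\
        &+s\la y^k-y^\star,\K(x^k-x^\star)\ra
          +t\la\nabla f(z^k)-\nabla f(z^\star),x^k-x^\star\ra .
\end{align*}

\section{Convergence Guarantees}\label{sec:guarantees}

All results hold for each of the four methods under the same stepsize condition,
\begin{equation}\label{eq:steps}
  \|\K\|^2\eta_x\eta_y+L_f\eta_x\eta_z\le1 .
\end{equation}
In the corollaries, $\K\ne0$ and $\varepsilon\in(0,1)$.

\subsection{Smooth Regime}

When $h$ is smooth, $h^*$ is strongly convex, and this makes the dual variable contract.

\begin{theorem}[{\citealp[Theorem~2]{SCR}}]\label{th:smooth}
Let $g$ be $\mu_g$-strongly convex and $h^*$ be $\mu_{h^*}$-strongly convex, with
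$\mu_g,\mu_{h^*}\ge0$. Under \eqref{eq:steps}, for every $k\ge0$,
\[
  \Psi_k\le(1+\rho)^{-k}\Psi_0,\qquad\text{where}\quad
  \rho=\min\Big\{\mu_g\eta_x,\ \mu_{h^*}\eta_y,\ \frac{\eta_z}2\Big\}.
\]
\end{theorem}

See Appendix~\ref{app:smooth} for the proof. Balancing the three terms gives the accelerated
complexity.

\begin{corollary}\label{cor:smooth}
In Theorem~\ref{th:smooth}, let $\mu_g,\mu_{h^*}>0$. Then the solution is unique. With
\[
 \eta_x=\min\Big\{\frac1{\sqrt{L_f\mu_g}},\frac1{\|\K\|}\sqrt{\frac{\mu_{h^*}}{\mu_g}}\Big\},
 \qquad \eta_y=\frac1{2\|\K\|}\sqrt{\frac{\mu_g}{\mu_{h^*}}},
 \qquad \eta_z=\frac12\sqrt{\frac{\mu_g}{L_f}},
\]
we have $\Psi_k\le\varepsilon\Psi_0$ as soon as
\[
 k\ge\Big(1+\max\Big\{4\sqrt{\frac{L_f}{\mu_g}},\
          \frac{2\|\K\|}{\sqrt{\mu_g\mu_{h^*}}}\Big\}\Big)\log\frac1\varepsilon .
\]
\end{corollary}

This corollary and the two that follow are proved in Appendix~\ref{app:cor}.

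\begin{remark}
Take $h=0$, $\K=0$ and $y^0=0$. Then $y^k=y^\star=0$, and $h^*$, the indicator of $\{0\}$, is
strongly convex with every modulus. Theorem~\ref{th:smooth} therefore gives
$\rho=\min\{\mu_g\eta_x,\eta_z/2\}$ whenever $L_f\eta_x\eta_z\le1$. This is Theorem~1 of
\citet{SCR}, on accelerated proximal gradient descent ($t=-1$) and extrapolation ($t=+1$).
\end{remark}

\subsection{Nonsmooth Regime}

For general $h$, strong convexity of $h^*$ is replaced by smoothness of $g$ and a lower bound
on $\K^*$.

\begin{theorem}\label{th:nonsmooth}
Let $g$ be $L_g$-smooth and $\mu_g$-strongly convex with $\mu_g\ge0$, and put $L=L_f+L_g$. Let
$\lambda=\lambda_{\min}(\K\K^*)$ or, more generally, let $\lambda\ge0$ be any number such that
\begin{equation}\label{eq:lambda}
  \|\K^*(y^k-y^\star)\|^2\ge\lambda\|y^k-y^\star\|^2\qquad\text{for all }k .
\end{equation}
Under \eqref{eq:steps}, for every $k\ge0$,
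\[
  \Psi_k\le(1+\rho)^{-k}\Psi_0,\qquad\text{where}\quad
  \rho=\min\Big\{\frac{\mu_g\eta_x}2,\ \frac{\lambda\eta_y}{2(1/\eta_x+L)},\
                 \frac{\eta_z}2\Big\}.
\]
\end{theorem}

See Appendix~\ref{app:nonsmooth} for the proof. For comparison, Theorem~3 of \citet{SCR} assumes
$8\|\K\|^2\eta_x\eta_y\le1$ and $8L_f\eta_x\eta_z\le1$, which imply \eqref{eq:steps}. It gives
the contraction factor $(1+\rho_0)^{-1}$, where
\[
  \rho_0=\min\Big\{\frac{\mu_g\eta_x}2,\ \frac{\lambda\eta_x\eta_y}{40},\
                   \frac{\lambda\eta_y}{20L},\ \frac{\eta_z}2\Big\}.
\]
Since $1/\eta_x+L\le2\max\{1/\eta_x,L\}$, we have $\rho\ge\rho_0$, even with both $40$ and $20$
replaced by $4$. As $\Psi_0\ge0$ by \eqref{eq:sandwich}, their theorem follows from
Theorem~\ref{th:nonsmooth}.

\begin{corollary}\label{cor:nonsmooth}
In Theorem~\ref{th:nonsmooth}, let $\mu_g>0$ and $\lambda=\lambda_{\min}(\K\K^*)>0$. Then the
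solution is unique. Put $\kappa=L/\mu_g$ and $\chi=\|\K\|^2/\lambda\ge1$, and choose
$\gamma\in(0,\frac12]$. With
\[
  \eta_x=\frac1{\sqrt{\chi L\mu_g}},\qquad
  \eta_y=\frac{\gamma}{\|\K\|^2\eta_x},\qquad
  \eta_z=\frac{\gamma}{L_f\eta_x},
\]
we have $\Psi_k\le\varepsilon\Psi_0$ as soon as
$k\ge\big(1+\frac2\gamma(\sqrt{\kappa\chi}+\chi)\big)\log\frac1\varepsilon$.
\end{corollary}

The stepsizes in Corollary~3 of \citet{SCR} correspond to $\gamma=\frac18$.

\subsection{Linearly Constrained Case}

The constraint $\K x=b$, with $b\in\ran\K$, corresponds to $h^*(y)=\la y,b\ra$. Here $\K\K^*$ may
be singular, and we write $\lambda^+_{\min}(\K\K^*)$ for its smallest positive eigenvalue.
Orthogonal projection of $y^\star$ onto $\ran\K$ preserves \eqref{eq:opt}, so we take
$y^\star\in\ran\K$.

\begin{corollary}\label{cor:constrained}
In this case, if $y^0\in\ran\K$, then Corollary~\ref{cor:nonsmooth} holds with
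$\lambda=\lambda^+_{\min}(\K\K^*)$. Uniqueness is meant among solutions with $y^\star\in\ran\K$.
\end{corollary}

\section{Conclusion and Future Work}

The four methods of \citet{SCR} are one iteration with two signs, and their linear rates follow
from one descent lemma. The two regimes differ in the source of dual contraction: strong
convexity of $h^*$ in one, the squared primal residual in the other. The lemma itself requires
neither strong convexity nor smoothness of $g$ or $h$. It may therefore also be useful under
error bound conditions, which we have not studied.

\begin{thebibliography}{99}\small

\bibitem[Chambolle and Pock(2011)]{CP}
A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with
applications to imaging. \emph{J. Math. Imaging Vis.}, 40:120--145, 2011.

\bibitem[Chen and Teboulle(1993)]{ChenTeboulle}
G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using
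Bregman functions. \emph{SIAM J. Optim.}, 3:538--543, 1993.

\bibitem[Chen and Wei(2026)]{ChenWei}
L.~Chen and J.~Wei. Accelerated transformed primal dual methods for smooth convex optimization
problems with affine equality constraints. arXiv:2611.17026, 2026.

\bibitem[Condat(2013)]{Condat}
L.~Condat. A primal--dual splitting method for convex optimization involving Lipschitzian,
proximable and linear composite terms. \emph{J. Optim. Theory Appl.}, 158:460--479, 2013.

\bibitem[Condat et~al.(2026)]{CSR}
L.~Condat, A.~Sadiev, and P.~Richt\'arik. A Nesterov-accelerated primal-dual splitting algorithm
for convex nonsmooth optimization. arXiv:2604.09245, 2026.

\bibitem[Dirren et~al.(2024)]{Dirren}
C.~Dirren, M.~Bianchi, P.~D. Grontas, J.~Lygeros, and F.~D\"orfler. Contractivity and linear
convergence in bilinear saddle-point problems: An operator-theoretic approach.
arXiv:2410.14592, 2024.

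\bibitem[Driggs et~al.(2024)]{Driggs}
D.~Driggs, M.~J. Ehrhardt, C.-B. Sch\"onlieb, and J.~Tang. Practical acceleration of the
Condat--V\~u algorithm. \emph{SIAM J. Imaging Sci.}, 17, 2024.

\bibitem[Eckstein(1993)]{Eckstein}
J.~Eckstein. Nonlinear proximal point algorithms using Bregman functions, with applications to
convex programming. \emph{Math. Oper. Res.}, 18:202--226, 1993.

\bibitem[He and Yuan(2012)]{HeYuan}
B.~He and X.~Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem:
From contraction perspective. \emph{SIAM J. Imaging Sci.}, 5:119--149, 2012.

\bibitem[Jiang and Vandenberghe(2022)]{JV}
X.~Jiang and L.~Vandenberghe. Bregman three-operator splitting methods. arXiv:2203.00252, 2022.

\bibitem[Lan and Zhou(2018)]{LanZhou}
G.~Lan and Y.~Zhou. An optimal randomized incremental gradient method.
\emph{Math. Program.}, 171:167--215, 2018.

\bibitem[Lu and Yang(2022)]{LuYang}
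H.~Lu and J.~Yang. On the infimal sub-differential size of primal-dual hybrid gradient method
and beyond. arXiv:2206.12061, 2022.

\bibitem[Nesterov(2018)]{Nesterov}
Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2nd edition, 2018.

\bibitem[Sadiev et~al.(2026)]{SCR}
A.~Sadiev, L.~Condat, and P.~Richt\'arik. A unified primal--dual recipe for accelerating
three-operator splitting methods. arXiv:2605.26985, 2026.

\bibitem[V\~u(2013)]{Vu}
B.~C. V\~u. A splitting algorithm for dual monotone inclusions involving cocoercive operators.
\emph{Adv. Comput. Math.}, 38:667--681, 2013.

\bibitem[Wei and Chen(2024)]{WeiChen}
J.~Wei and L.~Chen. Accelerated over-relaxation heavy-ball method: Achieving global accelerated
convergence with broad generalization. arXiv:2406.09772, 2024.

\end{thebibliography}

\appendix
\part*{Appendix}

\section{Auxiliary Lemmas}

We use two standard facts. The first is checked by expanding the definition and does not need
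convexity.

\begin{lemma}[Three-point identity; \citealp{ChenTeboulle}]\label{lem:three}
For every differentiable $\phi$ and all $a,b,c$,
\[
  \la a-b,\nabla\phi(b)-\nabla\phi(c)\ra=D_\phi(a;c)-D_\phi(b;c)-D_\phi(a;b).
\]
\end{lemma}

\begin{lemma}[{\citealp[Theorem~2.1.5]{Nesterov}}]
If $\phi$ is convex and $L$-smooth, then for all $a,b$,
\begin{equation}\label{eq:smooth1}
  \|\nabla\phi(a)-\nabla\phi(b)\|^2\le2L\,D_\phi(a;b),
\end{equation}
and consequently
\begin{equation}\label{eq:smooth2}
  \la\nabla\phi(a)-\nabla\phi(b),a-b\ra=D_\phi(a;b)+D_\phi(b;a)
  \ge D_\phi(a;b)+\tfrac1{2L}\|\nabla\phi(a)-\nabla\phi(b)\|^2 .
\end{equation}
\end{lemma}

\section{Proofs of Section~\ref{sec:guarantees}}

The stepsize condition enters only through the next lemma. We write $[\,\cdot\,]_1$ for the
first of the three blocks of a vector.

\begin{lemma}[Completing the square]\label{lem:square}
Under \eqref{eq:steps}, for all $w$ and $w'$,
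\[
  \tfrac{\eta_x}2\big\|[\M(v-v')]_1\big\|^2\ \le\ \Delta(w;w')\ \le\
  \tfrac1{\eta_x}\|x-x'\|^2+\tfrac1{\eta_y}\|y-y'\|^2+\tfrac2{\eta_z}D_f(z;z').
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Delta}, $\Delta(w;w')=\frac1{2\eta_x}\|a\|^2+\la a,c\ra+R$ and
$[\M(v-v')]_1=a/\eta_x+c$, where
\[
  a=x-x',\qquad c=s\K^*(y-y')+t(u-u'),\qquad
  R=\tfrac1{2\eta_y}\|y-y'\|^2+\tfrac1{\eta_z}D_f(z;z').
\]
Using \eqref{eq:smooth1}, Cauchy--Schwarz and \eqref{eq:steps} in turn,
\[
  \tfrac{\eta_x}2\|c\|^2
  \le\tfrac{\eta_x}2\Big(\|\K\|\,\|y-y'\|+\sqrt{2L_fD_f(z;z')}\Big)^2
  \le\eta_x\big(\|\K\|^2\eta_y+L_f\eta_z\big)R\le R .
\]
Hence $\frac1{2\eta_x}\|a\|^2\pm\la a,c\ra+R\ge\frac{\eta_x}2\|a/\eta_x\pm c\|^2$. The plus sign
is the lower bound. The minus sign gives $\la a,c\ra\le\frac1{2\eta_x}\|a\|^2+R$, which is the
upper bound.
\end{proof}

In particular,
\begin{equation}\label{eq:sandwich}
  0\le\Psi_k\le E_k:=\tfrac1{\eta_x}\|x^k-x^\star\|^2+\tfrac1{\eta_y}\|y^k-y^\star\|^2
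     +\tfrac2{\eta_z}D_f(z^k;z^\star).
\end{equation}

\subsection{Descent Lemma}

Fix $k\ge0$. A hat denotes the error at step $k+1$: thus $\hat x=x^{k+1}-x^\star$, and likewise
for $y,z,u,v,p,q$.

\begin{lemma}\label{lem:descent}
Under \eqref{eq:steps}, each of the four methods satisfies
\begin{equation}\label{eq:descent}
  \Psi_k-\Psi_{k+1}\ \ge\ \la\hat p,\hat x\ra+\la\hat q,\hat y\ra+\la\hat u,\hat z\ra
     +\tfrac{\eta_x}2\|\hat p+\K^*\hat y+\hat u\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Subtracting \eqref{eq:opt} from \eqref{eq:rows} gives
\begin{equation}\label{eq:error}
  \M(v^k-v^{k+1})+\frac1{\eta_z}\begin{pmatrix}0\\0\\z^k-z^{k+1}\end{pmatrix}
  =\begin{pmatrix}\hat p+\K^*\hat y+\hat u\\ \hat q-\K\hat x\\ \hat z-\hat x\end{pmatrix}.
\end{equation}
Take the inner product with $\hat v=(\hat x,\hat y,\hat u)$. On the right, the terms
$\la\hat y,\K\hat x\ra$ and $\la\hat u,\hat x\ra$ cancel. On the left, apply
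Lemma~\ref{lem:three} to $\frac12\la\M\,\cdot,\cdot\ra$ at $(v^k,v^{k+1},v^\star)$ and to $f$ at
$(z^k,z^{k+1},z^\star)$. The result is
\[
  \Psi_k-\Psi_{k+1}-\Delta(w^k;w^{k+1})
  =\la\hat p,\hat x\ra+\la\hat q,\hat y\ra+\la\hat u,\hat z\ra .
\]
By Lemma~\ref{lem:square} and the first row of \eqref{eq:error},
$\Delta(w^k;w^{k+1})\ge\frac{\eta_x}2\|\hat p+\K^*\hat y+\hat u\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:smooth}}\label{app:smooth}

Adding the inequality of Definition~\ref{def:convex} to its copy with $a$ and $b$ exchanged gives
$\la\hat p,\hat x\ra\ge\mu_g\|\hat x\|^2$ and $\la\hat q,\hat y\ra\ge\mu_{h^*}\|\hat y\|^2$.
Discard the square in \eqref{eq:descent}, and use \eqref{eq:smooth2} for $f$ and then
\eqref{eq:sandwich}:
\[
  \Psi_k-\Psi_{k+1}\ge\mu_g\|\hat x\|^2+\mu_{h^*}\|\hat y\|^2+D_f(z^{k+1};z^\star)
  \ge\rho E_{k+1}\ge\rho\Psi_{k+1}.
\]
Thus $\Psi_{k+1}\le\Psi_k/(1+\rho)$ for every $k$. \qed

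\subsection{Proof of Theorem~\ref{th:nonsmooth}}\label{app:nonsmooth}

This time we keep the square. Apply \eqref{eq:smooth2} to both $g$ and $f$ in
\eqref{eq:descent}. Since $D_g(x^{k+1};x^\star)\ge\frac{\mu_g}2\|\hat x\|^2$ and
$\la\hat q,\hat y\ra\ge0$,
\[
  \Psi_k-\Psi_{k+1}\ge\frac{\mu_g}2\|\hat x\|^2
  +\frac12\Big[\frac{\|\hat p\|^2}{L_g}+\frac{\|\hat u\|^2}{L_f}
               +\eta_x\|\hat p+\K^*\hat y+\hat u\|^2\Big]+D_f(z^{k+1};z^\star).
\]
The three norms in the bracket sum to at least $\|\K^*\hat y\|$ by the triangle inequality. By
Cauchy--Schwarz, the bracket is therefore at least $\|\K^*\hat y\|^2/(L_g+L_f+1/\eta_x)$. With
\eqref{eq:lambda} and \eqref{eq:sandwich},
\[
  \Psi_k-\Psi_{k+1}\ge\frac{\mu_g}2\|\hat x\|^2+\frac{\lambda\|\hat y\|^2}{2(1/\eta_x+L)}
  +D_f(z^{k+1};z^\star)\ge\rho E_{k+1}\ge\rho\Psi_{k+1}.
\]
Again $\Psi_{k+1}\le\Psi_k/(1+\rho)$ for every $k$. \qed

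\subsection{Proofs of Corollaries~\ref{cor:smooth}--\ref{cor:constrained}}\label{app:cor}

\paragraph{Complexity.}
Since $(1+\rho)^{-1}\le e^{-\rho/(1+\rho)}$, any $k\ge(1+1/\rho)\log\frac1\varepsilon$ gives
$\Psi_k\le\varepsilon\Psi_0$. For each of the stated stepsize rules, both terms on the left of
\eqref{eq:steps} are at most $\frac12$. It remains to compute $1/\rho$.

In Corollary~\ref{cor:smooth}, put $A=\sqrt{L_f/\mu_g}$ and $B=\|\K\|/\sqrt{\mu_g\mu_{h^*}}$. The
reciprocals of the three terms defining $\rho$ are $\max\{A,B\}$, $2B$ and $4A$, so
$1/\rho=\max\{4A,2B\}$.

In Corollary~\ref{cor:nonsmooth}, $L\eta_x=\sqrt{\kappa/\chi}$ and
$\lambda\eta_x\eta_y=\gamma/\chi$. The three reciprocals are
\[
  2\sqrt{\kappa\chi},\qquad \tfrac2\gamma\big(\chi+\sqrt{\kappa\chi}\big),\qquad
  \tfrac2\gamma L_f\eta_x\le\tfrac2\gamma\sqrt{\kappa/\chi},
\]
and the second is the largest.

In Corollary~\ref{cor:constrained}, $q^{k+1}=b\in\ran\K$, so the second row of \eqref{eq:rows}
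gives $y^{k+1}-y^k\in\ran\K$. Hence $y^k-y^\star\in\ran\K$ for all $k$, and \eqref{eq:lambda}
holds with $\lambda=\lambda^+_{\min}(\K\K^*)$. The preceding computation then applies unchanged.

\paragraph{Uniqueness.}
Let $w'$ be another solution, with $y'\in\ran\K$ in the constrained case. The constant sequence
$w^k=w'$ satisfies \eqref{eq:rows}. The proofs of the theorems then give
$0=\Psi_0-\Psi_1\ge\rho E_1$ with $\rho>0$. Hence $x'=x^\star$, $y'=y^\star$ and
$z'=x'=z^\star$. \qed

\end{document}
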